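\documentclass{llncs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{mathtools}
\usepackage{amssymb}

\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\O{{\mathcal{O}}}
\def\M{{\mathcal{M}}}
\def\I{{\mathcal{I}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\ip[2]{\langle#1,#2\rangle}

\begin{document}
\title{Randomized Coordinate Descent with Lookahead: Minimax Regret for Smooth and Nonsmooth Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study online convex optimization in $\R^n$ when the learner reads $k$ partial derivatives of each loss \emph{before} it acts and gets no other feedback. Gradients are bounded by $R$ and comparators by $D$. For $L$-smooth losses, $k\le n/2$ and $T\ge(n/k)^2$ steps, the minimax regret is $\Theta(\min\{(n/k)^2LD^2,\,RD\sqrt{nT/k}\})$. Without smoothness, the regret grows like $\sqrt T$ as soon as one coordinate is left unread. With $d=n-k$ unread coordinates, the coefficient of $RD\sqrt T$ is $\sqrt d/n$ for $d\le n^{1/2}$, then $d^{5/2}/n^2$ up to $d=n^{2/3}$, and $d/\sqrt{nk}$ beyond. Our bounds on this coefficient match within one logarithmic factor for $n^{1/2}<d<n^{3/4}$, and within absolute constants for all other $d$.
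\end{abstract}

\section{Introduction}
Online coordinate descent is meant for problems in which a full gradient of each loss is too expensive. At each step the learner reads only a few partial derivatives. There are two moments at which it can do so.
\begin{enumerate}
\item It can choose the model $y_t$ first and read the loss $f_t$ afterwards. This is the usual protocol, and we call it \emph{late reading}.
\item It can spend the same budget on $f_t$ before choosing $y_t$. This is possible when the sample has arrived, but only a small part of it can be processed before a decision is due. We call this \emph{lookahead}.
\end{enumerate}
Both timings appear in the algorithm OARCD of Bhandari and Singh~\cite{BS}. Its analysis computes $y_t$ from one coordinate of $\nabla f_{t-1}$ and gives regret $\O(\sqrt{nT})$. Its pseudocode computes $y_t$ from one coordinate of $\nabla f_t$. We take the pseudocode literally and ask how much regret is unavoidable when $k$ partial derivatives are read in advance.

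The answer depends on smoothness. For smooth losses, a descent step along the coordinates just read pays for all the sampling variance, and the regret stays bounded. For nonsmooth losses, kinks can make such a step worthless while they still disturb every reading. The regret is then governed by how small the vectors of a subspace can be on the unread coordinates.

\subsection{Related Work}
Wang and Banerjee~\cite{WB}, Bhandari and Singh~\cite{BS} and Lin et al.~\cite{LSN} proved regret bounds of order $\sqrt T$ for online coordinate descent with late reading. Acharya et al.~\cite{ACMT} showed that uniform sampling of one coordinate is rate optimal in stochastic convex optimization. Their lower bound does not cover lookahead, where the decision may be correlated with the noise in the current loss.

A learner that sees all of $f_t$ in advance has nonpositive regret~\cite{KV}. The closest earlier works give it less. Bhaskara et al.~\cite{BGIKM} allow a comparison of two points before each decision and obtain bounded regret for smooth convex losses. Di Gregorio et al.~\cite{DGLR} obtain $\O(n\ln T)$ from the same probe for bounded convex losses without smoothness. Both results reveal the whole loss after the decision. For linear losses with bandit feedback, Bhaskara et al.~\cite{BCKP} obtain $\O(n^{3/2}\ln T)$ from value queries. The idea of charging a learner's instability to the gain from a probe belongs to this line of work. Those probes may point in any direction, whereas ours are restricted to coordinates and are the only feedback. We know of no earlier regret characterization under this restriction.

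Our smooth upper bound uses the cancellation behind accelerated coordinate descent~\cite{Nes,AQRY} and linear coupling~\cite{AO}. Our nonsmooth algorithm learns a metric, as do space dilation~\cite{Shor}, the online Newton step~\cite{HAK} and second-order bandit methods~\cite{LG}. Cai et al.~\cite{Cai} recently used a variable metric to bound the total suboptimality on one fixed nonsmooth function. We also use barycentric spanners~\cite{AK} and the van Trees argument~\cite{GL}.

\subsection{Our Contribution}
We give two algorithms, LRCD and VLRCD, and lower bounds that apply to all learners. Let $d=n-k$ and
\begin{equation}
\label{eqn:s}
s=\frac{d}{nk}\,\min\Big\{d,\;1+\frac{d^4}{n^2}\Big\}.
\end{equation}
\begin{enumerate}
\item For smooth losses, LRCD has regret at most $n^2LD^2/(2k^2)$ for every $T$.
\item For smooth losses with $k\le n/2$ and $T\ge(n/k)^2$, the minimax regret is of order $\min\{(n/k)^2LD^2,RD\sqrt{nT/k}\}$.
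\item Without smoothness, VLRCD has regret $\O(RD(\sqrt{sT}+n^{10}\ln(1+T)))$ for every $k$. Up to constants,
\[
\sqrt s\;\asymp\;
\begin{cases}
\sqrt d/n, & d\le n^{1/2},\\
d^{5/2}/n^2, & n^{1/2}\le d\le n^{2/3},\\
d/\sqrt{nk}, & d\ge n^{2/3}.
\end{cases}
\]
\item Without smoothness, every learner has regret $\Omega(RD\sqrt{sT}/\ell)$ for $T\ge n/k$, where
\begin{equation}
\label{eqn:ell}
\ell=\ln(en/d)\ \text{ if } n^{1/2}<d<n^{3/4},\qquad \ell=1\ \text{ otherwise.}
\end{equation}
\end{enumerate}
For example, one partial derivative of a nonsmooth loss gives regret $\Theta(RD\sqrt{nT})$, exactly as with late reading. With $n-1$ partial derivatives the regret for large $T$ is $\Theta(RD\sqrt T/n)$, a factor $n$ below what late reading of the full gradient allows.

\section{The Learning Problems}
Let $n\ge2$ and $1\le k\le n$. The losses $f_1,\dots,f_T:\R^n\to\R$ are fixed before play begins. They are convex and differentiable, and $\norm{\nabla f_t(x)}\le R$ for all $x$.

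At step $t$ the learner reads at most $k$ numbers $\partial_if_t(x)$. It may choose each pair $(i,x)$ using all earlier readings and its own random bits. It then plays any $y_t\in\R^n$. It learns nothing else, not even $f_t(y_t)$. Its regret is
\[
\Reg(T)=\sum_{t=1}^T\E[f_t(y_t)]-\min_{\norm u\le D}\sum_{t=1}^Tf_t(u).
\]
The learner knows $T$ and the parameters of the loss class. With late reading, linear losses with random signs force regret $\Omega(RD\sqrt T)$ even for $k=n$.

We write $\E_t$ for expectation given the history before step $t$, and $\norm x_A^2=\ip x{Ax}$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. A \emph{random mask} $Q$ is the diagonal $0$--$1$ matrix of a uniformly random set of $k$ coordinates, so that $\E[Q]=(k/n)I$.

\subsection{Smooth Losses}
Here each $\nabla f_t$ is also $L$-Lipschitz, as in~\cite{BS}. We denote the minimax regret by $\M_L(T)$. Theorems~\ref{thm:smooth-upper} and~\ref{thm:smooth-lower} bound it from above and below.

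\subsection{Nonsmooth Losses}
Here no bound is placed on the Lipschitz constant of $\nabla f_t$. We denote the minimax regret by $\M_\infty(T)$. Theorems~\ref{thm:nonsmooth-upper} and~\ref{thm:nonsmooth-lower} bound it from above and below.

\section{Lookahead Randomized Coordinate Descent}
LRCD uses each reading twice. A long step produces the decision $y_t$, and a short step moves a base point $z_t$. We allow $L=\infty$, with $1/L=0$.

\begin{algorithm}
\caption{Lookahead Randomized Coordinate Descent (LRCD)}
\begin{algorithmic}
\State Input: step size $\eta$
\State Initialize: $z_1=0$
\For{$t=1$ to $T$}
\State Draw a random mask $Q_t$ and read $Q_tg_t$, where $g_t=\nabla f_t(z_t)$
\State $y_t=z_t-\frac1LQ_tg_t$
\State $z_{t+1}=z_t-\frac{\eta n}{k}Q_tg_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:smooth}
For every $u$ and $t$,
\[
\E_t[f_t(y_t)]-f_t(u)\le\frac{\norm{z_t-u}^2-\E_t\norm{z_{t+1}-u}^2}{2\eta}
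+\frac12\Big(\frac{\eta n}k-\frac k{nL}\Big)\norm{g_t}^2 .
\]
\end{proposition}
\begin{proof}
Smoothness gives $f_t(y_t)\le f_t(z_t)-\norm{Q_tg_t}^2/(2L)$. Together with convexity this yields
\[
\E_t[f_t(y_t)]-f_t(u)\le\ip{g_t}{z_t-u}-\frac k{2nL}\norm{g_t}^2 .
\]
It remains to substitute
\[
\E_t\norm{z_{t+1}-u}^2=\norm{z_t-u}^2-2\eta\ip{g_t}{z_t-u}+\frac{\eta^2n}k\norm{g_t}^2 .
\]
\qed
\end{proof}

\begin{theorem}
\label{thm:smooth-upper}
With $\eta=k^2/(n^2L)$, LRCD has $\Reg(T)\le n^2LD^2/(2k^2)$. With $\eta=(D/R)\sqrt{k/(nT)}$, it has $\Reg(T)\le RD\sqrt{nT/k}$, even if $L=\infty$.
\end{theorem}
\begin{proof}
Sum Proposition~\ref{prop:smooth} over $t$. The first choice of $\eta$ makes the last term vanish and leaves $D^2/(2\eta)$. For the second choice the sum is at most $D^2/(2\eta)+\eta nR^2T/(2k)$.
\qed
\end{proof}

\begin{remark}
For $k=1$, the first tuning is the recursion of OARCD with $\mu=0$, $\alpha_t=1$, $a(n)=1$, $b(n)=1/n$ and $L_t=L$, with the current loss differentiated at its auxiliary point $x_t$.
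\end{remark}

\section{Variable Metric Lookahead Randomized Coordinate Descent}
VLRCD keeps a base point $z_t$ and a metric $A_t\succeq I$. It reads the loss slightly away from $z_t$, along a random eigenvector of $A_t$. The correlation between this offset and the gradient measures the curvature near $z_t$, and the metric grows accordingly. Estimation errors matter little in the directions where $A_t$ is large, so the coordinates are chosen to keep the error small in the other directions. The parameters are
\begin{equation}
\label{eqn:params}
0<\eta\le\frac D{256n^8R},\qquad \rho=64n^7R\eta,\qquad \gamma=\frac\eta{4\sqrt nD}.
\end{equation}

\begin{algorithm}
\caption{Variable Metric LRCD (VLRCD)}
\begin{algorithmic}
\State Input: $\eta,\rho,\gamma$ as in~\eqref{eqn:params}
\State Initialize: $z_1=0$, $A_1=I$
\For{$t=1$ to $T$}
\State Take an orthonormal eigenbasis $q^1,\dots,q^n$ of $A_t$
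\State Draw $q_t$ uniformly from $\{\pm q^1,\dots,\pm q^n\}$ and set $x_t=z_t+\rho A_t^{-1}q_t$
\State Estimate $g_t=\nabla f_t(x_t)$ by $\hat g_t$, using Corollary~\ref{cor:estimator} with $A=A_t$
\State $y_t=z_t-16n^5\eta A_t^{-1}\hat g_t$
\State $B_t=A_t+\gamma(q_t\hat g_t^\top+\hat g_tq_t^\top)$
\State Obtain $A_{t+1}$ from $B_t$ by raising all eigenvalues below $1$ to $1$
\State $z_{t+1}=\arg\min_{\norm z\le D}\{\eta\ip{\hat g_t}z+\frac12\norm{z-z_t}^2_{A_{t+1}}\}$
\EndFor
\end{algorithmic}
\end{algorithm}

We begin with the estimator. In its second moment, a large multiple of $\norm{Pg}^2$ is acceptable, because lookahead will pay for it. The multiple of $\norm g^2$ determines the coefficient of $\sqrt T$.

\begin{lemma}
\label{lemma:estimator}
Let $d\ge1$, and let $P$ be the orthogonal projector onto a subspace $V\subseteq\R^n$. There is a randomized rule that reads at most $k$ coordinates of an unknown $g\in\R^n$ and returns $h\in V$ with
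\[
\E[h]=Pg,\qquad\norm h\le2n^{3/2}\norm g,\qquad
\E\norm h^2\le Cs\norm g^2+4n^3\norm{Pg}^2 .
\]
\end{lemma}
\begin{proof}
Let $m=\dim V$. If $m=0$ we return $0$. Otherwise there are three cases.

\smallskip\noindent\emph{Case 1: $d>n/20$.}
Then $1+d^4/n^2\ge2d^2/n\ge d/10$, and hence
\begin{equation}
\label{eqn:s-large}
s\ge\frac n{4000k}.
\end{equation}
We return $h=(n/k)PQg$ for a random mask $Q$. It satisfies $\E\norm h^2\le(n/k)\norm g^2$.

\smallskip\noindent\emph{Case 2: $m>d$.}
Let the columns of $U\in\R^{n\times m}$ span $V$. Choose a set $J$ of $m$ rows such that every row of $U$ is a combination of these rows with coefficients in $[-2,2]$. By Cramer's rule, a set maximizing $|\det U_J|$ has this property.

The columns $w^a$, $a\in J$, of $UU_J^{-1}$ lie in $V$ and have norm at most $2\sqrt n$. Each has at most $n-m+1\le k$ nonzero entries. Every $x\in V$ equals $\sum_{a\in J}x_aw^a$, so
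\[
Pg=\sum_{a\in J}\ip{w^a}gPe_a .
\]
We draw $a$ uniformly from $J$ and return $h=m\ip{w^a}gPe_a$. Since $\ip{w^a}g=\ip{w^a}{Pg}$, we have $\norm h\le2n^{3/2}\norm{Pg}$.

\smallskip\noindent\emph{Case 3: $m\le d\le n/20$.}
We use the following device to estimate a sum $\sum_iw_i$ in which $w_i$ depends only on $g_i$. Fix a set $\Lambda$ of at least $2d$ coordinates. Skip a uniformly random $d$-subset of $\Lambda$, multiply the other terms of $\Lambda$ by $|\Lambda|/(|\Lambda|-d)\le2$, and add the terms outside $\Lambda$. This reads $k$ coordinates and is unbiased. By the formula for sampling without replacement, its variance is at most
\begin{equation}
\label{eqn:skip}
\frac{4d}{|\Lambda|}\sum_{i\in\Lambda}\norm{w_i}^2 .
\end{equation}

Our first rule takes $w_i=g_iPe_i$ and $\Lambda=\{i:\norm{Pe_i}^2\le2m/n\}$. Since $\sum_i\norm{Pe_i}^2=m$, we have $|\Lambda|\ge n/2$. Thus $\norm h\le2\norm g$ and
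\begin{equation}
\label{eqn:rule1}
\E\norm h^2\le\norm{Pg}^2+\frac{16d^2}{n^2}\norm g^2 .
\end{equation}

Our second rule uses an orthonormal basis $v^1,\dots,v^m$ of $V$ and sets $\Lambda_1,\dots,\Lambda_{m-1}$ of size $2d$ with two properties:
\begin{enumerate}
\item[(a)] $(v^j_i)^2\le500d^2/n^3$ for $j<m$ and $i\in\Lambda_j$;
\item[(b)] each coordinate lies in at most $1+8md/n$ of these sets.
\end{enumerate}
We construct them in order. For $j<m$, take orthonormal $a,b\in V$ orthogonal to $v^1,\dots,v^{j-1}$. At most $n/4$ coordinates have $a_i^2+b_i^2>8/n$. At most $n/4$ coordinates lie in more than $8md/n$ earlier sets. Discard both kinds, which leaves at least $n/2$ points $(a_i,b_i)$ in the plane.

Split the plane into $\lfloor n/(4d)\rfloor\ge n/(5d)$ equal double sectors about the origin. One of them contains $2d$ of the remaining points, and we let $\Lambda_j$ be their indices. Let $(\nu_1,\nu_2)$ be a unit normal to its bisector, and put $v^j=\nu_1a+\nu_2b$. For $i\in\Lambda_j$,
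\[
|v_i^j|\le\sqrt{\frac8n}\cdot\frac{5\pi d}{2n},
\]
which gives (a). Property (b) holds by the discarding rule. Finally, complete the basis by $v^m$ and let $\Lambda_m=\{i:(v_i^m)^2\le2/n\}$, a set of size at least $n/2$.

Select the index $j$ with probability $\pi_j$, where $\pi_m=1/2$ and $\pi_j=1/(2m)$ for $j<m$. Estimate $\ip{v^j}g$ by the device with $\Lambda=\Lambda_j$, and return the estimate times $v^j/\pi_j$. With the remaining probability return $0$. Then $\E[h]=Pg$ and $\norm h\le4m\norm g$. By~\eqref{eqn:skip}, (a) and (b),
\begin{align}
\E\norm h^2&\le2m\norm{Pg}^2+\Big[\frac{32d}{n^2}+\frac{2000md^2}{n^3}\Big(1+\frac{8md}n\Big)\Big]\norm g^2\nonumber\\
&\le2m\norm{Pg}^2+C\Big(\frac d{n^2}+\frac{d^5}{n^4}\Big)\norm g^2,\label{eqn:rule2}
\end{align}
where we used $m\le d$ and $2d^3/n^3\le d/n^2+d^5/n^4$. Whichever of~\eqref{eqn:rule1} and~\eqref{eqn:rule2} has the smaller coefficient of $\norm g^2$ gives the claim.
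\qed
\end{proof}

\begin{corollary}
\label{cor:estimator}
For every $A\succeq I$ there is a rule that reads at most $k$ coordinates of $g$ and returns $\hat g$ with
\[
\E[\hat g]=g,\qquad\norm{\hat g}\le4n^{3/2}\norm g,\qquad
\E\norm{\hat g}_{A^{-1}}^2\le Cs\norm g^2+8n^5\norm g_{A^{-1}}^2 .
\]
\end{corollary}
\begin{proof}
If $d=0$, take $\hat g=g$. Otherwise apply Lemma~\ref{lemma:estimator} to the span of the eigenvectors of $A$ with eigenvalue at most $n^2$. Toss a fair coin, and return either $2h$ or $2(n/k)(I-P)Qg$ with a random mask $Q$. The first two properties are immediate, and
\[
\E\norm{\hat g}_{A^{-1}}^2\le2\E\norm h^2+\frac2{nk}\norm g^2 .
\]
Now use $1/(nk)\le s$ and $\norm{Pg}^2\le n^2\norm g_{A^{-1}}^2$.
\qed
\end{proof}

Fix a comparator $u$ with $\norm u\le D$. Let
\[
v_t=u-z_t,\qquad p_t=1+\frac\gamma\eta\ip{q_t}{v_t},\qquad H_t=\E_t\ip{g_t}{x_t-z_t}.
\]
Since $\norm{v_t}\le2D$, the weight $p_t$ lies in $[0,2]$, and $\E_t[p_t]=1$. The next lemma replaces the descent inequality of the smooth case.

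\begin{lemma}
\label{lemma:descent}
For every $t$,
\[
\E_t[f_t(y_t)]-f_t(u)\le-\E_t[p_t\ip{\hat g_t}{v_t}]-16n^5\eta\,\E_t\norm{g_t}^2_{A_t^{-1}}+(2n+1)H_t .
\]
\end{lemma}
\begin{proof}
We omit the index $t$. The random function
\[
\Gamma(w)=f(w)-f(x)-\ip g{w-x}
\]
is convex and nonnegative, and for all $w$,
\begin{equation}
\label{eqn:gap}
f(w)-f(z)=\ip g{w-z}+\Gamma(w)-\Gamma(z).
\end{equation}
Let $x'$ be an independent copy of $x$. Since $\E[x']=z$, we have $\E[\Gamma(x')]=H$. Jensen's inequality then gives $\E[\Gamma(z)]\le H$.

Next, $y=z+\rho A^{-1}w$ with $w=-\hat g/(4n^2R)$, and $\norm w\le n^{-1/2}$. Hence $w$ lies in the convex hull of the vectors $\pm q^j$, and $y$ lies in the convex hull of the $2n$ possible values of $x'$. So $\Gamma(y)$ is at most the sum of $\Gamma$ over these values, and $\E[\Gamma(y)]\le2nH$. We apply~\eqref{eqn:gap} at $y$ and use that $\hat g$ is unbiased given $q$:
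\[
\E[f(y)]-f(z)\le-16n^5\eta\,\E\norm g^2_{A^{-1}}+2nH-\E[\Gamma(z)] .
\]
We also apply~\eqref{eqn:gap} at $u$, multiply by $p$ and take expectations:
\[
f(u)-f(z)\ge\E[p\ip{\hat g}v]-2\E[\Gamma(z)] .
\]
Subtracting the two inequalities proves the lemma.
\qed
\end{proof}

The term $H_t$ will be charged to the growth of the metric. Let $\beta=2n\rho/\gamma=512n^{17/2}RD$, and define $F$ on $(0,\infty)$ by $F(1)=0$ and
\[
-F'(x)=\frac\beta x+\frac{2D^2}\eta\max\Big\{\frac nx-n+1,\,0\Big\}.
\]
Our potential is
\[
\Phi_t=\frac1{2\eta}\norm{v_t}_{A_t}^2+\tr F(A_t).
\]

\begin{proposition}
\label{prop:potential}
For every $t$,
\[
\E_t[f_t(y_t)]-f_t(u)\le\Phi_t-\E_t[\Phi_{t+1}]+C\eta sR^2 .
\]
\end{proposition}
\begin{proof}
We omit the index $t$ and write $A_+=A_{t+1}$, $v_+=v_{t+1}$ and $\Delta=B-A$. By~\eqref{eqn:params}, the operator norm of $\Delta$ is at most $2\gamma\norm{\hat g}\le1/2$. Hence $A_+\succeq B\succeq A/2$.

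The point $z_{t+1}$ is the projection of $z-\eta A_+^{-1}\hat g$ on the ball in the norm $\norm\cdot_{A_+}$. Therefore
\[
-\ip{\hat g}v\le\frac{\norm v_{A_+}^2-\norm{v_+}_{A_+}^2}{2\eta}+\eta\norm{\hat g}^2_{A^{-1}} .
\]
Moreover,
\[
\norm v_{A_+}^2\le\norm v_A^2+2\gamma\ip qv\ip{\hat g}v+4D^2\tr(A_+-B).
\]
Since $-F'\ge2D^2/\eta$ on $(0,1]$, we also have
\[
\frac{2D^2}\eta\tr(A_+-B)\le\tr F(B)-\tr F(A_+).
\]
These three inequalities give
\begin{equation}
\label{eqn:mirror}
-p\ip{\hat g}v\le\Phi_t-\Phi_{t+1}+\tr F(B)-\tr F(A)+\eta\norm{\hat g}^2_{A^{-1}} .
\end{equation}

We now bound $\tr F(B)-\tr F(A)$. Put $\beta'=\beta+2nD^2/\eta$. The function $F(x)+\beta'\ln x$ has derivative $(2D^2/\eta)\min\{n/x,n-1\}$. So it is concave, and its trace is a concave function of a positive definite matrix. With $E=A^{-1/2}\Delta A^{-1/2}$, the tangent inequality at $A$ reads
\[
\tr F(B)-\tr F(A)\le\tr(F'(A)\Delta)+\beta'\big(\tr E-\ln\det(I+E)\big).
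\]
The eigenvalues of $E$ lie in $[-1/2,1/2]$, where $x-\ln(1+x)\le x^2$. Also $\tr E^2\le4\gamma^2\norm{\hat g}^2_{A^{-1}}$, because $\norm q_{A^{-1}}\le1$. Finally,
\[
4\gamma^2\beta'=\frac{128n^{15/2}R\eta^2}D+\frac\eta2\le\eta .
\]
We conclude that
\begin{equation}
\label{eqn:trace}
\tr F(B)-\tr F(A)\le2\gamma\ip{\hat g}{F'(A)q}+\eta\norm{\hat g}^2_{A^{-1}} .
\end{equation}

Let $\lambda_j$ be the eigenvalue of $A$ for $q^j$. Convexity of $f$ implies
\[
h_j:=\ip{\nabla f(z+\rho q^j/\lambda_j)-\nabla f(z-\rho q^j/\lambda_j)}{q^j}\ge0 .
\]
We have $H=\frac\rho{2n}\sum_jh_j/\lambda_j$. Since $F'(x)\le-\beta/x$,
\begin{equation}
\label{eqn:drift}
2\gamma\,\E\ip{\hat g}{F'(A)q}=\frac\gamma n\sum_jF'(\lambda_j)h_j\le-\frac{2\gamma\beta}\rho H=-4nH .
\end{equation}
Combining Lemma~\ref{lemma:descent} with~\eqref{eqn:mirror}--\eqref{eqn:drift} and using $H\ge0$,
\[
\E[f(y)]-f(u)\le\Phi_t-\E[\Phi_{t+1}]+2\eta\,\E\big[\norm{\hat g}^2_{A^{-1}}-8n^5\norm g^2_{A^{-1}}\big].
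\]
Corollary~\ref{cor:estimator} bounds the last term by $C\eta sR^2$.
\qed
\end{proof}

\begin{theorem}
\label{thm:nonsmooth-upper}
Let $1\le k\le n$ and $\eta=D/(R\max\{\sqrt{sT},256n^8\})$. For nonsmooth losses, VLRCD satisfies
\[
\Reg(T)\le CRD\big(\sqrt{sT}+n^{10}\ln(1+T)\big).
\]
\end{theorem}
\begin{proof}
We have $\Phi_1\le D^2/(2\eta)$. The largest eigenvalue of $A_t$ grows by at most $1/2$ per step, so the eigenvalues of $A_{T+1}$ lie in $[1,1+T]$. On $[1,\infty)$ the maximum in the definition of $F'$ is at most $1$, and it vanishes beyond $1+1/(n-1)$. Thus
\[
-\Phi_{T+1}\le n\beta\ln(1+T)+\frac{2D^2}\eta\cdot\frac n{n-1}.
\]
Summing Proposition~\ref{prop:potential} over $t$ gives
\[
\Reg(T)\le\frac{9D^2}{2\eta}+C\eta sR^2T+512n^{19/2}RD\ln(1+T).
\]
Substituting $\eta$ completes the proof.
\qed
\end{proof}

\begin{remark}
\begin{enumerate}
\item For $k<n$ we have $s\ge n^{-2}$, so the bound is $\O(RD\sqrt{sT})$ once $T\ge n^{23}$. We have not optimized this threshold. For $k\le n/2$, Theorem~\ref{thm:smooth-upper} and~\eqref{eqn:s-large} give $\O(RD\sqrt{sT})$ for all $T$.
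\item The set $J$ in Case~2 is a $2$-approximate barycentric spanner, which can be found in polynomial time~\cite{AK}. Apart from an eigendecomposition and a projection on a ball, a step of VLRCD therefore needs a number of operations polynomial in $n$.
\end{enumerate}
\end{remark}

\section{Lower Bounds}
One family of losses gives both lower bounds. It has a weak signal in a subspace $V$ and strong noise in $V^\perp$. Curvature along $V^\perp$ limits what the learner can gain from the noise, and it costs nothing to a comparator in $V$.

Let $d\ge1$. Let the columns of $U\in\R^{n\times m}$ be an orthonormal basis of $V$, and let $P=UU^\top$. Write $U_J$ for the rows of $U$ in a set $J$. We assume that $U_J^\top U_J$ is invertible whenever $|J|=d$, and define
\[
\I(V)=\max_{|J|=d}\tr\big[(U_J^\top U_J)^{-1}-I\big].
\]
Fix $\sigma,r>0$ and put $\tau=r\sqrt{\sigma/T}$ and $\lambda=\tau/D$. We require
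\begin{equation}
\label{eqn:conditions}
\sigma\le\frac{m^2}{n\I(V)},\qquad\sigma\le T,\qquad r\le\frac R4,\qquad\lambda\le L<\infty .
\end{equation}

The signal is $\theta=U\alpha$. The coordinates of $\alpha$ are independent with density $a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$, where $a=\tau/\sqrt m$. In particular $\norm\theta\le\tau\le r$.

For the noise, embed $V^\perp$ in $\R^N$ with $N=4n$. Let $\xi_t$ be the projection on $V^\perp$ of a uniform point of the sphere of radius $r$ in $\R^N$, drawn independently for each $t$. The losses are
\begin{align*}
f_t(y)&=\ip{\theta+\xi_t}y+\Psi(y),\\
\Psi(y)&=\max_{\norm w\le R/2}\Big\{\ip wy-\frac{\norm{Pw}^2}{2\lambda}-\frac{\norm{w-Pw}^2}{2L}\Big\}.
\end{align*}
The function $\Psi$ is the conjugate of a $(1/L)$-strongly convex function with domain the ball of radius $R/2$. So it is convex, $L$-smooth and $(R/2)$-Lipschitz, and the losses are admissible.

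Since $\Psi$ is known, reading $\partial_if_t$ at any point amounts to reading $(\theta+\xi_t)_i$. By conditioning on its random bits, we may assume that the learner is deterministic. We may also assume that it reads $k$ distinct coordinates at each step. Let $\hat\theta_t$ and $\hat\xi_t$ be the conditional means of $\theta$ and $\xi_t$ given all readings up to and including step $t$.

\begin{lemma}
\label{lemma:information}
For $t\le T$,
\[
\E\norm{\hat\xi_t}^2\le\frac{kr^2}{4n},\qquad\E\norm{\theta-\hat\theta_t}^2\ge\frac{\tau^2}{20}.
\]
\end{lemma}
\begin{proof}
Consider one step, and condition on $\alpha$ and all earlier readings. Let $S=(i_1,\dots,i_k)$ list the coordinates read, and let $J$ be the remaining ones. The vectors $(I-P)e_{i_j}$ have Gram matrix $I-U_SU_S^\top$. It is invertible because $I-U_S^\top U_S=U_J^\top U_J$ is invertible.

Apply the Gram--Schmidt process to these vectors, and let $\zeta_j$ be the component of $\xi_t$ along the $j$th resulting unit vector. The vector of readings is then
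\[
o=U_S\alpha+B\zeta,
\]
where $B$ is lower triangular and $BB^\top=I-U_SU_S^\top$.

The $j$th unit vector depends only on $\zeta_1,\dots,\zeta_{j-1}$. By rotation invariance and induction on $j$, the vector $\zeta$ has the law of $k$ fixed coordinates of the uniform point of the sphere, and the rest of that point has conditional mean zero. The conditional mean of $\xi_t$ given $\alpha$ and the readings thus has norm $\norm\zeta$. Jensen's inequality gives $\E\norm{\hat\xi_t}^2\le\E\norm\zeta^2=kr^2/N$, the first claim.

The density of $\zeta$ is $\varphi(\zeta)\propto(r^2-\norm\zeta^2)_+^{(N-k-2)/2}$, which is continuously differentiable. The density of $o$ is $\varphi(B^{-1}(o-U_S\alpha))/\det B$, where $S$ and $B$ are determined by the readings and do not otherwise depend on $\alpha$. The gradient of its logarithm with respect to $\alpha$, the score, equals
\[
\sum_{j=1}^kX_jZ_j,\qquad X_j=\frac{(N-k-2)\zeta_j}{r^2-\norm\zeta^2},
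\]
where $Z_j$ is the $j$th row of $B^{-1}U_S$. These rows satisfy
\[
\sum_j\norm{Z_j}^2=\tr\big[U_S^\top(I-U_SU_S^\top)^{-1}U_S\big]=\tr\big[(U_J^\top U_J)^{-1}-I\big]\le\I(V).
\]
Because $B$ is triangular, $Z_j$ depends only on $\zeta_1,\dots,\zeta_{j-1}$. Reversing the sign of $\zeta_j$ therefore shows that $X_jZ_j$ has mean zero and is uncorrelated with the earlier terms.

Put $r_j^2=r^2-\sum_{i<j}\zeta_i^2$. Given $\zeta_1,\dots,\zeta_{j-1}$, the ratios $\zeta_j^2/r_j^2$ and $(r^2-\norm\zeta^2)/r_j^2$ are components of a Dirichlet vector. Their parameters are $1/2$ and $(N-k)/2$, out of a total of $(N-j+1)/2$. The Dirichlet moment formula and $N-k-4\ge3$ give
\[
\E[X_j^2\mid\zeta_1,\dots,\zeta_{j-1}]=\frac{(N-j-1)(N-k-2)}{(N-k-4)\,r_j^2}\le\frac{7n}{r_j^2}.
\]
Since $r_j^2\ge r^2-\norm\zeta^2$, the second moment of the score is at most
\[
7n\I(V)\,\E\frac1{r^2-\norm\zeta^2}=\frac{7n\I(V)}{r^2}\cdot\frac{N-2}{N-k-2}\le\frac{10m^2}{\sigma r^2}.
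\]

Let $Y$ be the score of the joint density of $\alpha$ and the readings up to step $t$. It is the score of the prior, whose second moment is $\pi^2m^2/\tau^2$, plus $t$ martingale differences of the form just considered. Hence
\[
\E\norm Y^2\le\frac{\pi^2m^2}{\tau^2}+\frac{10m^2T}{\sigma r^2}\le\frac{20m^2}{\tau^2}.
\]
We finish as in the van Trees inequality. The joint density is continuously differentiable in $\alpha$ and vanishes on the boundary of the cube. Integration by parts gives $\E\ip{U^\top\hat\theta_t-\alpha}Y=m$. The Cauchy--Schwarz inequality now yields the second claim.
\qed
\end{proof}

\begin{proposition}
\label{prop:lower}
Under~\eqref{eqn:conditions},
\[
\M_L(T)\ge\frac{rD\sqrt{\sigma T}}{40}-\frac{kr^2T}{8nL}.
\]
\end{proposition}
\begin{proof}
The comparator $u=-\theta/\lambda$ lies in $V$ and has norm at most $D$. Since $\Psi(u)\le\lambda\norm u^2/2$ and $\xi_t\perp V$, we have $f_t(u)\le-\norm\theta^2/(2\lambda)$.

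The decision $y_t$ is a function of the readings. Conditioning on them and taking $w=-\hat\theta_t-\hat\xi_t$ in the definition of $\Psi$, we get
\[
\E[f_t(y_t)]\ge-\frac{\E\norm{\hat\theta_t}^2}{2\lambda}-\frac{\E\norm{\hat\xi_t}^2}{2L}.
\]
As $\E\norm\theta^2-\E\norm{\hat\theta_t}^2=\E\norm{\theta-\hat\theta_t}^2$, Lemma~\ref{lemma:information} gives
\[
\E[f_t(y_t)-f_t(u)]\ge\frac{\tau D}{40}-\frac{kr^2}{8nL}.
\]
We sum over $t$. The losses are drawn independently of the learner, so its worst-case regret is at least this average.
\qed
\end{proof}

It remains to find subspaces with small $\I(V)$. A bound on the smallest singular value of $U_J$ alone would be too weak, so we control all its singular values.

\begin{lemma}
\label{lemma:subspace}
Let $1\le m\le d/4$ and $K=(en/d)^{2d/(d-m)}$. There is an $m$-dimensional subspace with
\[
\I(V)\le\frac{Cn}d\big(\min\{m,k\}+K\big).
\]
\end{lemma}
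\begin{proof}
We use two facts about a Wishart matrix $W\sim\mathcal W_m(d,\Sigma)$ \cite[Theorems 3.2.11 and 3.2.15]{Mui}. First, for a fixed $m\times j$ matrix $X$ of rank $j$,
\[
(X^\top W^{-1}X)^{-1}\sim\mathcal W_j\big(d-m+j,(X^\top\Sigma^{-1}X)^{-1}\big).
\]
Second, $\det W/\det\Sigma$ is distributed as a product of independent variables $\chi^2_{d-m+1},\dots,\chi^2_d$.

Let $G$ be an $n\times m$ standard Gaussian matrix. Fix $J$ with $|J|=d$, let $W=G_J^\top G_J$, and let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $W^{-1}$. Let $X$ be an independent $m\times j$ standard Gaussian matrix. By the two facts, $\det(X^\top W^{-1}X)$ is distributed as
\[
\prod_{i=1}^j\frac{\chi^2_{m-j+i}}{\chi^2_{d-m+i}},
\]
with all variables independent. On the other hand, write $X$ in an eigenbasis of $W$ and let $X_1$ be its $j\times j$ block for $\mu_1,\dots,\mu_j$. Then
\[
\det(X^\top W^{-1}X)\ge\mu_1\cdots\mu_j(\det X_1)^2 .
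\]
Here $(\det X_1)^2$ is independent of $W$ and distributed as $\prod_{i=1}^j\chi^2_i$.

Take moments of order $p=(d-m)/2\ge3d/8$. Chi-square variables increase stochastically with their degrees of freedom, so
\[
\E[(\mu_1\cdots\mu_j)^p]\le\left(\frac{\E[(\chi^2_m)^p]\;\E[(\chi^2_{2p+1})^{-p}]}{\E[(\chi^2_1)^p]}\right)^{j}.
\]
The formula $\E[(\chi^2_\nu)^x]=2^x\Gamma(\nu/2+x)/\Gamma(\nu/2)$ gives
\[
\E[(\chi^2_m)^p]\le(m+2p)^p=d^p,\qquad
\frac1{\E[(\chi^2_{2p+1})^{-p}]}=\E[(\chi^2_1)^p]\ge(cp)^p .
\]
Thus $\E[(\mu_1\cdots\mu_j)^p]\le(C_0/d)^{jp}$ for an absolute constant $C_0$.

By Markov's inequality, $\mu_1\cdots\mu_j>(8C_0/d)^jK$ has probability at most $8^{-j}K^{-p}$. There are at most $(en/d)^d=K^p$ sets $J$. So with probability at least $6/7$,
\[
\mu_j\le(\mu_1\cdots\mu_j)^{1/j}\le\frac{8C_0}dK^{1/j}\qquad\text{for all $J$ and $j$}.
\]
The expected operator norm of $G$ is at most $2\sqrt n$, so $\norm G\le4\sqrt n$ with probability at least $1/2$. Fix $G$ with both properties and take $U=G(G^\top G)^{-1/2}$.

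The $j$th largest eigenvalue of $(U_J^\top U_J)^{-1}$ is at most $\norm G^2\mu_j\le C(n/d)K^{1/j}$. At most $m'=\min\{m,k\}$ of these eigenvalues differ from $1$, because $I-U_J^\top U_J$ has rank at most $k$. Finally, $K^{1/j}\le e$ for $j\ge\ln K$, so
\[
\sum_{j\le m'}K^{1/j}\le K+\sqrt K\ln K+em'\le2K+em' .
\]
\qed
\end{proof}

\begin{corollary}
\label{cor:subspace}
For $1\le k\le n-1$ there is a subspace $V$, of some dimension $m$, with $m^2/(n\I(V))\ge cs/\ell^2$, where $\ell$ is defined in~\eqref{eqn:ell}.
\end{corollary}
\begin{proof}
The line spanned by $(1,\dots,1)$ has $\I(V)=k/d$, so its ratio is $d/(nk)$. This suffices if $d\le\sqrt n$, if $n<16$, or if $d<4\ell$. In the remaining cases we apply Lemma~\ref{lemma:subspace} with $m=\lfloor d/(4\ell)\rfloor\ge d/(8\ell)$.

Suppose $d\ge n^{3/4}$, so that $\ell=1$. Then $K\le(en/d)^{8/3}$. This is at most $Cd$, and it is at most $C$ if $k\le n/2$. Hence $\min\{m,k\}+K\le C\min\{d,k\}\le2Cdk/n$. It follows that $\I(V)\le Ck$, and the ratio is at least $cd^2/(nk)\ge cs$.

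Suppose $\sqrt n<d<n^{3/4}$, so that $k\ge n/2$. Then $2d/(d-m)\le2+1/\ell$, and $K\le e(en/d)^2$. The ratio is at least
\[
\frac{c\,m^2d}{n^2(m+n^2/d^2)}\ge\frac c{\ell^2}\min\Big\{\frac{d^2}{n^2},\frac{d^5}{n^4}\Big\}\ge\frac{cs}{\ell^2}.
\]
\qed
\end{proof}

We first apply these results to smooth losses.

\begin{theorem}
\label{thm:smooth-lower}
Let $k\le n/2$ and $T\ge(n/k)^2$. Then
\[
\M_L(T)\ge c\min\Big\{\frac{n^2}{k^2}LD^2,\;RD\sqrt{\frac{nT}k}\Big\}.
\]
\end{theorem}
\begin{proof}
Here $\ell\le\ln(2e)$. By Corollary~\ref{cor:subspace} and~\eqref{eqn:s-large}, we may take $\sigma=c_0n/k$ with an absolute constant $c_0\le1$. Let
\[
r=\min\Big\{\frac R4,\;\frac{nLD}{10k}\sqrt{\frac\sigma T}\Big\}.
\]
Then $\lambda\le Ln\sigma/(10kT)\le L$, so~\eqref{eqn:conditions} holds. The second term in Proposition~\ref{prop:lower} is at most half of the first. Hence $\M_L(T)\ge rD\sqrt{\sigma T}/80$, which is the stated bound.
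\qed
\end{proof}

Letting the curvature grow gives the nonsmooth case.

\begin{theorem}
\label{thm:nonsmooth-lower}
Let $1\le k\le n-1$ and $T\ge n/k$. Then
\[
\M_\infty(T)\ge\frac{cRD\sqrt{sT}}\ell .
\]
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:subspace}, we may take $\sigma=c_0s/\ell^2$ with an absolute constant $c_0\le1$. Then $\sigma\le s\le n/k\le T$. Take $r=R/4$, use $\M_\infty(T)\ge\M_L(T)$, and let $L\to\infty$ in Proposition~\ref{prop:lower}.
\qed
\end{proof}

\begin{remark}
Both lower bounds remain valid if reading coordinate $i$ reveals the entire function $\partial_if_t(\cdot)$. They therefore cover exact coordinate minimization and implicit steps, including the update of $y_t$ printed in~\cite{BS}.
\end{remark}

\section{Conclusion}
Reading partial derivatives before the decision caps the regret on smooth losses at order $(n/k)^2LD^2$, and this cap is optimal for $k\le n/2$. On nonsmooth losses, every $k<n$ leaves regret of order $\sqrt T$. The coefficient is $RD\sqrt s$ up to the factor $\O(\ell)$, and its dependence on the number of unread coordinates changes at $n^{1/2}$ and $n^{2/3}$.

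Three questions remain open. The first is whether the logarithmic factor $\ell$ can be removed for $n^{1/2}<d<n^{3/4}$. The second is the minimax regret at short horizons, where our bounds need not match. The third is the optimal dependence on $L$ when $k$ is close to $n$.

\end{document}
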